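# Reproducing Centralized SGD with Event-Triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much networked agents must communicate to obtain the same model as centralized stochastic gradient descent (SGD) on a smooth non-convex problem. The reference is plain SGD. No noise is injected into it, and its sampling noise may be discrete, provided the covariance is non-degenerate. For step-sizes $a/(k+1)^\delta$ with $1/2<\delta\le1$, we give an event-triggered algorithm that can be coupled with centralized SGD so that, with probability arbitrarily close to one, the two stay within a vanishing distance forever. Each agent sends $\tilde O(K^{(4-3\delta)/5})$ bits in $K$ iterations, on any connected graph and with heterogeneous data. For the constant step-size $K^{-\delta}$ with $1/2<\delta<1$, we prove that this exponent is optimal among all protocols. For $\delta<1/2$ the complexity jumps, and $\Omega(K)$ bits are necessary.

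## I. Introduction

George and Gurram [1] proposed a distributed SGD in which an agent broadcasts only after its model has changed appreciably. Their experiments suggest that the agents do as well as a centrally trained network, even with one class per agent, and that broadcasts thin out during training. Their theorems give convergence to critical points. They do not bound the number of broadcasts or compare the learned model with the centralized one, and saddle points are left as an open problem.

Critical points of a non-convex risk can be very different models, and infrequent communication can change which one is selected [6]. We therefore ask how much communication is needed to obtain the models that centralized SGD would produce, with the same probabilities.

There are two obstacles. An error caused by stale information can grow by a factor $\exp(L\sum_k\alpha_k)$, where $L$ is the smoothness constant and $\alpha_k$ are the step-sizes. Moreover, sampling from a finite data set gives discrete noise, so the error cannot be hidden directly by a change of measure. We show that the noise nevertheless absorbs such errors when $\sum_k\alpha_k^2$ is small, and that it can fail to do so when this sum is large.

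## II. Related work

### A. Event-Triggered and Local SGD

Event-triggered methods [2], [3] and local SGD [4] match the convergence rate of centralized SGD. Under strong convexity, averaged local SGD also attains the centralized limiting covariance [5]. These results do not identify which solution of a non-convex problem is reached.

### B. Gaussian Approximation of SGD

Diffusion approximations [7] hold while $\sum_k\alpha_k$ stays bounded. Long-time results such as [8] use dissipativity and compare laws at a single time. We compare whole trajectories without either restriction. The proof uses Zaitsev's strong approximation [9], in the spirit of work on asymptotic equivalence [10]. Steering one process onto another and paying in relative entropy is the generalized coupling method; see [11].

### C. Exact Simulation and Federated Sampling

Our Poisson acceptance test comes from exact simulation [12]. We use it in the form given in [13], and [14] applies this approach on path space. Randomized telescoping appears in [15]. Federated samplers [16], [17] target a posterior distribution rather than the trajectory of SGD.

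### D. Communication Lower Bounds

The bounds in [18], [19] count the rounds that oracle-based methods need to optimize. Ours count bits and allow arbitrary local computation. They rest on two-party lower bounds [20], [21] and on perturbed test functions [22].

### E. Contribution

We give (i) an event-triggered algorithm that tracks plain centralized SGD for all time with sublinear communication, (ii) the optimal communication exponent for constant step-sizes $K^{-\delta}$ with $1/2<\delta<1$, and (iii) linear lower bounds for larger step-sizes and for degenerate noise. We know of no earlier result of these kinds for plain non-convex SGD.

### Notation

Norms are Euclidean, and a bar denotes an average over agents. We put $\lambda_k=\log(1/\alpha_k)$. The function $\operatorname{clip}$ is the projection onto $[-1,1]$. The letter $C$ denotes constants that depend only on the number of agents $n$, the dimension $d$, and the constants in Assumptions 1–3. The notation $\tilde O$ also hides logarithms.

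## III. Distributed machine learning

Agent $i$ holds samples $\xi_i^1,\dots,\xi_i^{M_i}$. For $w\in\mathbb R^d$ let
$$f_i(w)=\frac1{M_i}\sum_{j}\ell(w,\xi_i^j),\qquad f=\frac1n\sum_{i=1}^nf_i .$$
Let $g_{i,k}(\cdot)$ be the gradient of the loss on a uniformly drawn sample, or fixed-size mini-batch, of agent $i$. The draws are independent over $i$ and $k$. Centralized SGD is
$$w(k+1)=w(k)-\alpha_k\,\bar g_k(w(k)),\tag{1}$$
with $w(0)$ known to all agents. Put $\Sigma(w)=\frac1n\sum_i\operatorname{Cov}\,g_{i,k}(w)$.

The agents communicate over a connected graph with a fixed rooted spanning tree. A network sum or average costs at most two broadcasts per agent, one toward the root and one away from it. Iterations pause while messages travel. Local computation is not charged.

A protocol *reproduces* $w(K)$ if, on every instance satisfying Assumptions 1 and 2 below, a designated agent outputs a vector $\hat w$ that can be coupled with $w(K)$ so that
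$$\mathbb P\big(\|\hat w-w(K)\|>0.1\big)\le0.1 .$$
This is a condition on the law of the output. Let $\mathsf{Bits}(K,\delta)$ be the least worst-case total number of bits that such a protocol needs when $\alpha_k\equiv K^{-\delta}$. Shared randomness is allowed, although our algorithm does not use it.

## IV. Distributed event-triggered algorithm

All agents hold the same model $\hat w(k)$, with $\hat w(0)=w(0)$. Time $0$ is an event. Consider an event at time $t$, and write $x=\hat w(t)$, $\alpha=\alpha_t$ and $\lambda=\lambda_t$. Every network sum or average in the block that starts at $t$ is computed to within $\alpha^4$, by deterministic rounding.

The agents compute $v\approx\nabla f(x)$ and a symmetric positive definite matrix $R$ with $R^2\approx\Sigma(x)$. They then stay silent and follow
$$\hat w(t+r)=p_r:=x-v\sum_{j<r}\alpha_{t+j}\qquad(0\le r<m).\tag{2}$$
The next event occurs at time $t+m$, where
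$$m=\big\lceil\lambda^{-3}\alpha^{-4/5}V^{-2/5}\big\rceil,\qquad V=\sqrt\alpha+\|v\| .\tag{3}$$
Events are thus frequent when the model moves quickly. The rule is self-triggered: it uses only common data, so all agents fire together.

At time $t+m$ the agents aim to jump to the endpoint of the chain
$$X_0=x,\qquad X_{r+1}=X_r-\alpha_{t+r}\big(\nabla f(X_r)+R\bar y_r\big),\tag{4}$$
where the $y_{i,r}\in\mathbb R^d$ are independent standard Gaussians. We write $X_r(y)$ for its solution. Running (4) directly would take $m$ network averages. The following rejection sampler takes $O(1)$ on average.

**Candidates.** Agent $i$ privately draws standard Gaussians $z_{i,0},\dots,z_{i,m-1}$ and forms
$$u_{i,r}=-\sum_{j<r}\alpha_{t+j}\big(\nabla f_i(p_j)-v+Rz_{i,j}\big).\tag{5}$$
Let $u_r=\frac1n\sum_iu_{i,r}$. Agent $i$ can evaluate the functions
$$b_{i,j}(u)=R^{-1}\big(\nabla f_i(p_j+u)-\nabla f_i(p_j)\big),\qquad \phi_{i,j}(u)=b_{i,j}(u)^\top z_{i,j}-\tfrac12\|b_{i,j}(u)\|^2 .$$

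**Probes.** For $1\le r<m$, let $s(r)$ be the largest power of two dividing $r$. Put $r^-=r-s(r)$ and $I_r=[r,r+s(r))\cap[0,m)$, and define
$$Y_r=\sum_{i}\sum_{j\in I_r}\big[\phi_{i,j}(u_r)-\phi_{i,j}(u_{r^-})\big],\qquad \pi_r=\frac{s(r)}{\sum_{j=1}^{m-1}s(j)} .\tag{6}$$
A *probe* at $r$ computes $u_r$ and $u_{r^-}$, and then $Y_r$. It takes three network sums. Let $\hat Y_r$ be its rounded result.

**Acceptance.** The root draws $J\sim\mathrm{Poisson}(2)$ and independent indices $r_1,\dots,r_J\sim\pi$. It accepts the candidate with probability
$$\prod_{j=1}^J\frac{1+\operatorname{clip}(\hat Y_{r_j}/\pi_{r_j})}{2}.\tag{7}$$
After a rejection the agents draw a new candidate. After an acceptance they compute $u_m$ and set $\hat w(t+m)=p_m+u_m$, up to rounding. The supplementary material lists these steps as Algorithm 1.

We use three assumptions.

**Assumption 1.** Every $g_{i,k}$ is $L$-Lipschitz and bounded in norm by $G$, and $f(w(0))-\inf f\le\Delta$.

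**Assumption 2.** There is $\sigma>0$ such that $\Sigma(w)\succeq\sigma^2I$ for all $w$.

**Assumption 3.** The step-sizes satisfy $0\le\alpha_{k+1}^{-1}-\alpha_k^{-1}\le B$.

Assumption 2 requires no density and permits noise supported on a lattice. Assumption 3 covers constant step-sizes and $a/(k+1)^\delta$ with $0<\delta\le1$.

## V. Tracking and communication analysis

Theorem 1 shows that an event samples (4) almost exactly. Theorem 2 couples the resulting process with centralized SGD, and Theorem 3 specializes it to diminishing step-sizes. Theorems 4 and 5 give the lower bounds. The proofs are in the supplementary material. Below, $\alpha_*>0$ is a sufficiently small constant with the same dependence as $C$.

**Theorem 1.** *Let Assumptions 1–3 hold, and consider a block starting at $(t,x)$ with $\alpha=\alpha_t\le\alpha_*$. Then $\hat w(t+m)=\Psi_{t,x}(y)$, where:*

1. *$\Psi_{t,x}$ is a deterministic map with $\|\Psi_{t,x}(y)-X_m(y)\|\le\alpha^4$ for all $y$;*
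2. *given the past, the law of $y$ is within $C\alpha^2$ of standard Gaussian in total variation.*

*With conditional probability at least $1-C\alpha^2$, the block costs each agent at most $C\lambda_t$ broadcasts of $C\lambda_t$ bits each.*

**Theorem 2.** *Let Assumptions 1–3 hold with $\alpha_0\le\alpha_*$. Let $K\le\infty$ and $S=\sum_{k<K}\alpha_k^2\lambda_k^{60}$. Algorithm 1 and (1) can be coupled so that, with probability at least $1-CS^{1/10}$, for all finite $k\le K$ simultaneously,*
$$\|\hat w(k)-w(k)\|\le\alpha_k^{2/5},\tag{8}$$
*and the number of bits sent by each agent up to time $k$ is at most*
$$C\lambda_k^5\Big(1+\sum_{j<k}\big[\alpha_j+\alpha_j^{4/5}\|\nabla f(w(j))\|^{2/5}\big]\Big).\tag{9}$$

No factor $\exp(L\sum_k\alpha_k)$ appears, however many saddles the trajectory passes.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\alpha_k=a/(k+1)^\delta$ with $1/2<\delta\le1$, and let $\eta>0$. There are $k_0$ and $C_\eta$, uniform over instances, with the following property. Let the agents run (1) to sufficient finite precision for $k_0$ steps, and Algorithm 1 afterwards. Then there is a coupling in which, with probability at least $1-\eta$, for all $k\ge0$ the bound (8) holds and each agent has sent at most*
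$$C_\eta\,(k+2)^{(4-3\delta)/5}\log^5(k+2)$$
*bits by time $k$.*

For the lower bounds, let $n\ge2$, $d\ge3$ and $\sigma\le1$. Let $L$, $G$ and $\Delta$ exceed a constant depending only on $n$ and $d$.

**Theorem 4.** *For $1/2<\delta<1$ there is $c>0$ such that, on every connected graph and for all large $K$,*
$$cK^{(4-3\delta)/5}\le\mathsf{Bits}(K,\delta)\le CK^{(4-3\delta)/5}\log^5K .$$

**Theorem 5.** *For $0<\delta<1/2$, $\mathsf{Bits}(K,\delta)=\Omega(K)$. If Assumption 2 is dropped, then $\Omega(K)$ bits are necessary for every $0<\delta<1$.*

The exponent therefore tends to $1/2$ as $\delta$ decreases to $1/2$, and is at least $1$ immediately below. The jump occurs at the Robbins–Monro boundary, where $\sum_k\alpha_k^2$ changes from small to large.

Suppose that silence may carry information and that the protocol lasts $\mathrm{poly}(K)$ time slots. The lower bounds then lose only a factor $O(\log K)$, since each party can announce when it would next speak.

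## VI. Application to distributed supervised learning

The theorems assume no similarity between the agents' data, so they allow the ring with one class per agent considered in [1]. They give the following counterparts of that paper's observations and of its open problem, for the present algorithm.

**Corollary 1.** *In the setting of Theorem 3:*

1. *With probability at least $1-\eta$, the agents and the coupled centralized run have the same limit points.*
2. *On that event, if $\|\nabla f(w(k))\|^2=O(\alpha_k\log k)$, then each agent sends $\tilde O(k^{1-\delta})$ bits by time $k$. This is polylogarithmic for $\delta=1$.*
3. *If $f$ is $C^3$ and $w^*$ is a critical point whose Hessian has a negative eigenvalue, then $\mathbb P(\hat w(k)\to w^*)=0$.*

*Proof.* Parts 1 and 2 follow from (8) and (9).

For part 3 we use Pemantle's theorem [23]. It states that stochastic approximation with a $C^2$ field and steps of order $k^{-\delta}$, $1/2<\delta\le1$, converges to a given linearly unstable equilibrium with probability zero. The noise $\zeta$ must be bounded and centered, with the conditional mean of $(e^\top\zeta)_+$ bounded away from zero over unit vectors $e$. Assumptions 1 and 2 give these conditions for (1).

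Consider the first event after a large time $k_1$. If $\hat w$ is then within distance $1$ of $w^*$, apply Theorem 2 from that point, with $\Delta=f(w^*)+G-\inf f$. The conditional probability that $\hat w(k)\to w^*$ is at most $C(\sum_{k\ge k_1}\alpha_k^2\lambda_k^{60})^{1/10}$. Let $k_1\to\infty$. ∎

These results are asymptotic for fixed $n$ and $d$, and we report no experiments. The agents evaluate full local gradients and exchange a covariance matrix at each event. Assumption 2 requires more samples than parameters, so overparameterized networks are not covered.

## VII. Conclusion

With square-summable polynomial step-sizes and non-degenerate sampling noise, a network can follow plain centralized SGD forever while communicating at a vanishing fraction of the iterations. For the constant step-size $K^{-\delta}$, the cost is $K^{(4-3\delta)/5}$ bits up to logarithms when $1/2<\delta<1$, and at least linear when $\delta<1/2$. The optimal dependence on $n$ and $d$, and lower bounds for diminishing step-sizes, remain open.

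---

# Supplementary Material

**Algorithm 1.** Start with $t=0$ and $x=w(0)$, and repeat:

1. Compute $v$ and $R$ at $x$, and set $m$ by (3).
2. Follow (2) silently until time $t+m$.
3. Draw private candidates (5) until the test (7) accepts one.
4. Compute $u_m$. Set $x\leftarrow p_m+u_m$ and $t\leftarrow t+m$.

## S1. Useful Lemmas

**Lemma S1** (Zaitsev [9], bounded case). *Let $\zeta_0,\dots,\zeta_{m-1}\in\mathbb R^d$, $m\ge2$, be i.i.d. and centered, with identity covariance and norm at most $A$. They can be coupled with independent standard Gaussians $\gamma_j$ so that, for all $u\ge0$,*
$$\mathbb P\Big(\max_{r\le m}\Big\|\sum_{j<r}(\zeta_j-\gamma_j)\Big\|>C_{d,A}(\log m+u)\Big)\le e^{-u}.$$

**Lemma S2.** *Let $z=(z_0,\dots,z_{m-1})$ have the standard Gaussian law $Q$, and let $b_r$ be a bounded function of $z_0,\dots,z_{r-1}$. Put $y_r=z_r-b_r$ and $\Lambda=\sum_r(b_r^\top z_r-\frac12\|b_r\|^2)$. Then $z\mapsto y$ is a bijection, and $e^\Lambda Q$ is a probability measure under which $y$ has law $Q$. Under $Q$, the law of $y$ has relative entropy $\frac12\mathbb E\sum_r\|b_r\|^2$ with respect to $Q$.*

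*Proof.* The map is triangular and preserves Lebesgue measure. The ratio of the Gaussian densities at $y$ and $z$ is $e^\Lambda$. The relative entropy is therefore $-\mathbb E_Q\Lambda$. ∎

**Lemma S3.** *If $\alpha\le\alpha_*$, every block satisfies*
$$m\ge\lambda^5,\qquad \alpha m\le2\lambda^{-3},\qquad \alpha^2m^{5/2}V\le\lambda^{-7},\qquad \frac1m\le\lambda^3\alpha^{4/5}V^{2/5}\le\lambda^3V^2 .$$
*For $r\le m$ we also have $\alpha_{t+r}\ge\alpha/2$ and $\|\nabla f(p_r)-v\|\le C\alpha mV$.*

*Proof.* The displayed bounds follow from (3) and $\sqrt\alpha\le V\le G+2$. Assumption 3 gives $\alpha_{t+r}\ge\alpha/(1+B\alpha m)$. Finally, $\|\nabla f(p_r)-v\|\le L\alpha m\|v\|+\alpha^4$. ∎

**Lemma S4** ([20], [21]). *Alice holds $\mathbf x$ and Bob holds $\mathbf y$. With shared randomness and error at most $1/3$, each of the following tasks requires $\Omega(N)$ bits:*

*(a) finding the sign of $\mathbf x^\top\mathbf y$ for $\mathbf x,\mathbf y\in\{\pm1\}^N$ with $|\mathbf x^\top\mathbf y|\ge\sqrt N$;*

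*(b) deciding whether $\mathbf x^\top\mathbf y=0$ for $\mathbf x,\mathbf y\in\{0,1\}^N$.*

## S2. Proof of Theorem 1

Stack the agents' vectors into $z_r$ and $b_r(u)$, and put $\phi_r=\sum_i\phi_{i,r}$. Each $b_r$ is $C$-Lipschitz, is bounded by $C$, and vanishes at $0$. Let $Q$ be the law of a candidate. Define
$$y_r=z_r-b_r(u_r),\qquad \Lambda=\sum_{r<m}\phi_r(u_r).$$
Induction in (4) and (5) gives $p_r+u_r=X_r(y)$. Since $z\mapsto y$ is a bijection, part 1 follows. By Lemma S2, part 2 holds if the accepted candidate has a law within $C\alpha^2$ of $P=e^\Lambda Q$.

**Telescoping.** An index $r\ge1$ occurs in the sequence $j,j^-,j^{--},\dots,0$ exactly when $j\in I_r$. Since $\phi_j(u_0)=0$, we obtain $\Lambda=\sum_rY_r$. Each power of two contributes at most $m$ to $\sum_rs(r)$, so
$$\sum_rs(r)\le m(1+\log_2m)\le2\lambda m.\tag{S1}$$

**Size of the probes.** By Lemma S3, the mean of $u_r-u_{r^-}$ has norm at most
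$$C\alpha^2mVs(r)\le C\lambda^{-7}\sqrt{s(r)}/m .$$
Its fluctuation is Gaussian with covariance at most $C\alpha^2s(r)I$.

Write $Y_r=Y_r'+Y_r''$, where $Y_r'=\sum_{j\in I_r}(b_j(u_r)-b_j(u_{r^-}))^\top z_j$. Given $z_0,\dots,z_{r-1}$, the variable $Y'_r$ is a centered Gaussian with variance at most $Cs(r)\|u_r-u_{r^-}\|^2$.

Since $m\le1/\alpha$, Gaussian tail bounds give an event $\mathcal H$ with $Q(\mathcal H^c)\le\alpha^4$ on which, for all $r$,
$$\|z_r\|\le C\sqrt\lambda,\qquad \|u_r-u_{r^-}\|\le\frac{\theta\sqrt{s(r)}}m,\qquad |Y_r'|\le\frac{C\sqrt\lambda\,\theta s(r)}m,$$
where $\theta=C\lambda^{-5/2}$. Summing over distinct powers of two gives $\|u_r\|\le4\theta/\sqrt m$ for $r<m$. Hence $|Y_r''|\le C\theta^2s(r)/m$. By (S1), on $\mathcal H$ and for small $\alpha_*$,
$$|Y_r|\le C\lambda^{-2}s(r)/m\le\pi_r .\tag{S2}$$

**The accepted law.** Let $\tilde\Lambda=\sum_r\pi_r\operatorname{clip}(\hat Y_r/\pi_r)$, which lies in $[-1,1]$. By the Poisson generating function, (7) accepts a given candidate with probability $e^{\tilde\Lambda-1}$. The accepted law is therefore proportional to $e^{\tilde\Lambda}Q$.

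On $\mathcal H$ each $\phi_j$ is $C\sqrt\lambda$-Lipschitz, so $|\hat Y_r-Y_r|\le C\sqrt\lambda\,s(r)\alpha^4$. With (S1) and (S2), this gives $|\tilde\Lambda-\Lambda|\le\alpha^2$ on $\mathcal H$.

To bound $P(\mathcal H)$, define $\Lambda^\circ$ like $\Lambda$, with $b_r(u_r)$ replaced by zero whenever $\|u_r\|>4\theta/\sqrt m$. The squared norms of these shifts sum to at most $C\theta^2\le1$. Applying Lemma S2 to the shifts and to their doubles gives $\mathbb E_Qe^{\Lambda^\circ}=1$ and $\mathbb E_Qe^{2\Lambda^\circ}\le e$. Since $\Lambda^\circ=\Lambda$ on $\mathcal H$, the Cauchy–Schwarz inequality gives $P(\mathcal H)\ge1-2\alpha^2$.

Also, $\mathbb E_Qe^{\tilde\Lambda}\le e^{\alpha^2}+e\alpha^4$. The accepted law thus dominates $(1-C\alpha^2)P$ on $\mathcal H$, which proves part 2.

**Cost.** A candidate with $J=0$ is always accepted. The total number of candidates and probes therefore has an exponential tail with absolute constants. It is at most $C\lambda$ except with probability $\alpha^2$.

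Outside a further event of probability $C\alpha^2$, all these candidates satisfy $\max_r\|z_r\|\le C\sqrt\lambda$. Every transmitted number is then at most $\alpha^{-2}$ in magnitude and needs $C\lambda$ bits. ∎

## S3. Proof of Theorem 2

We may assume $S\le1$. For later use, we allow $(\hat w(0),w(0))$ to be random with finitely many values, provided that $\|\hat w(0)-w(0)\|\le\alpha_0$ and $\mathbb Ef(w(0))-\inf f\le\Delta$.

Put $V_k=\sqrt{\alpha_k}+\|\nabla f(w(k))\|$. Smoothness gives
$$\mathbb Ef(w(k+1))\le\mathbb Ef(w(k))-\alpha_k\mathbb E\|\nabla f(w(k))\|^2+\tfrac12LG^2\alpha_k^2 ,$$
and hence
$$\mathbb E\sum_{k<K}\alpha_kV_k^2\le C.\tag{S3}$$

By Theorem 1, the event times and the path $\hat w$ are functions of $\hat w(0)$ and the successive arrays $y$. We construct auxiliary arrays $y$ for which this path tracks (1). We then show that their law is close to that of the algorithm's arrays.

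Consider a block starting at $(t,x)$, and put $D=w(t)-x$. We maintain the invariant
$$\|D\|\le1/m,\tag{S4}$$
which holds initially because $\alpha_0\le1/m$. In Steps 1–3, probabilities are conditional on the entire past. Write $w_r=w(t+r)$ and $\zeta_r(\cdot)=\bar g_{t+r}(\cdot)-\nabla f(\cdot)$.

**Step 1: SGD stays near the prediction.** By Azuma's maximal inequality, except with probability $\alpha^2$,
$$\max_{r\le m}\Big\|\sum_{j<r}\alpha_{t+j}\zeta_j(w_j)\Big\|\le C\alpha\sqrt{m\lambda}.\tag{S5}$$
Since $L\alpha m\le1$, Gronwall's inequality and Lemma S3 then give
$$\|w_r-p_r\|\le C\big(m^{-1}+\alpha^2m^2V+\alpha\sqrt{m\lambda}\big)\le C\lambda^{-5/2}m^{-1/2}\le C\lambda^{-1}\alpha^{2/5}V^{1/5}.$$
This proves (8) inside the block. It also gives
$$\|w_r-x\|\le\varrho:=\alpha mV+C\lambda^{-5/2}m^{-1/2}\le CV/\lambda .\tag{S6}$$
In particular, $V/2\le V_k\le2V$ for $t\le k\le t+m$.

**Step 2: Gaussian approximation.** Consider the martingale $\sum_{j<r}\alpha_{t+j}(\zeta_j(w_j)-\zeta_j(x))$, stopped when $\|w_j-x\|$ first exceeds $\varrho$. Its increments have norm at most $2L\alpha\varrho$. Except with probability $\alpha^2$, it is bounded by
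$$C\alpha\varrho\sqrt{m\lambda}\le C\sqrt\lambda\,(\alpha^2m^{3/2}V+\alpha)\le\frac C{\lambda^2m}.\tag{S7}$$

The vectors $\sqrt n\,\Sigma(x)^{-1/2}\zeta_j(x)$ satisfy the hypotheses of Lemma S1 with $A=2G\sqrt n/\sigma$. We can therefore draw a standard Gaussian array $(\gamma_{i,j})$, jointly with the samples of this block, so that the partial sums of $\zeta_j(x)-\Sigma(x)^{1/2}\bar\gamma_j$ have norm at most $C\lambda$, except with probability $\alpha^2$. Only countably many pairs $(t,x)$ occur, so these couplings can be chosen measurably.

We have $\|R-\Sigma(x)^{1/2}\|\le C\alpha^4$. Summation by parts with the monotone weights $\alpha_{t+j}$ gives
$$\max_{r\le m}\Big\|\sum_{j<r}\alpha_{t+j}\big(\zeta_j(x)-R\bar\gamma_j\big)\Big\|\le C\alpha\lambda\le\frac C{\lambda^2m}.\tag{S8}$$

Call the block *good* if (S5), (S7) and (S8) hold. This has probability at least $1-3\alpha^2$. Define
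$$W_0=w(t),\qquad W_{r+1}=W_r-\alpha_{t+r}\big(\nabla f(W_r)+R\bar\gamma_r\big).$$
On a good block, Gronwall's inequality gives
$$\|W_m-w(t+m)\|\le C/(\lambda^2m).\tag{S9}$$

**Step 3: removing the old error.** Set $y_{i,r}=\gamma_{i,r}+R^{-1}\beta_r$, where
$$\beta_r=\nabla f(W_r)-\nabla f\big(W_r-(1-r/m)D\big)-\frac D{m\alpha_{t+r}} .$$
Substitution in (4) shows that $X_r(y)=W_r-(1-r/m)D$. In particular $X_m(y)=W_m$, so the old error $D$ has disappeared.

The next model is $x'=\Psi_{t,x}(y)$. On a good block, (S9) gives $\|w(t+m)-x'\|\le C/(\lambda^2m)$. Together with (S6), this shows that the next block has $V'\ge V/2$, and hence length $m'\le Cm$. For small $\alpha_*$, the invariant (S4) is restored, and (8) holds at time $t+m$.

The coupling in Lemma S1 is not adapted to the samples. However, given the past at time $t$, the array $\gamma$ is standard Gaussian and $\beta_r$ is a function of $\gamma_0,\dots,\gamma_{r-1}$ alone. Moreover, $\|\beta_r\|\le C/(\alpha m^2)$ whether or not the block is good. Lemma S2 therefore gives
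$$\mathrm{KL}\big(\operatorname{law}(y\mid\text{past})\,\big\|\,Q\big)\le\frac C{\alpha^2m^3}.\tag{S10}$$

**Step 4: summing over blocks.** Use this construction up to and including the first bad block, and fresh standard Gaussian arrays afterwards. Each time starts at most one block. A bad block therefore starts before $K$ with probability at most $3S$.

Let $\mathcal A$ be the joint law of $\hat w(0)$ and the auxiliary arrays of the blocks completed by time $K$. Let $\mathcal I$ be the corresponding law when every array is a fresh standard Gaussian. Block lengths are determined by earlier arrays. By the chain rule and convexity of relative entropy, $\mathrm{KL}(\mathcal A\|\mathcal I)$ is at most the expected sum of the bounds (S10). For $K=\infty$, take the limit over finitely many blocks.

Each block is good with conditional probability at least $1/2$, so restricting the sum to good blocks loses at most a factor of two. On a good block, Lemma S3 and $V\le2V_k$ give
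$$\frac1{\alpha^2m^3}=\sum_{k=t}^{t+m-1}\frac1{\alpha^2m^4}\le C\sum_{k=t}^{t+m-1}(\alpha_kV_k^2)^{4/5}(\alpha_k^2\lambda_k^{60})^{1/5}.$$
Hölder's inequality and (S3) yield $\mathrm{KL}(\mathcal A\|\mathcal I)\le CS^{1/5}$. By Pinsker's inequality, the two laws are within $CS^{1/10}$ in total variation.

By Theorem 1 and block-by-block coupling, the law of the algorithm's arrays is within $CS$ of $\mathcal I$. We can thus make them equal to the auxiliary arrays except with probability $CS^{1/10}$. This proves (8).

On the same event, the number of blocks completed by time $k$ is the sum of $1/m$ over their iterations. It is at most $C\lambda_k^3\sum_{j<k}\alpha_j^{4/5}V_j^{2/5}$. By Theorem 1, outside an event of probability $CS$, each block costs at most $C\lambda_k^2$ bits per agent. This proves (9). ∎

## S4. Proof of Theorem 3

Choose $k_0$ so that $\alpha_{k_0}\le\alpha_*$ and $\sum_{k\ge k_0}\alpha_k^2\lambda_k^{60}$ is sufficiently small. During the first $k_0$ steps, rounding errors grow by at most the factor $\exp(L\sum_{k<k_0}\alpha_k)$. A fixed precision therefore keeps the error below $\alpha_{k_0}$, at a cost independent of the instance.

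We also have $\mathbb Ef(w(k_0))-\inf f\le\Delta+\frac12LG^2\sum_k\alpha_k^2$, and this bound does not depend on $k_0$. Section S3 thus applies from time $k_0$, with failure probability at most $\eta/2$.

Hölder's inequality gives
$$\sum_{j<k}\alpha_j^{4/5}V_j^{2/5}\le\Big(\sum_{j<k}\alpha_j^{3/4}\Big)^{4/5}\Big(\sum_{j<k}\alpha_jV_j^2\Big)^{1/5}.\tag{S11}$$
The first factor is $O(k^{(4-3\delta)/5})$. By (S3) and Markov's inequality, the second is $O(\eta^{-1/5})$ for all $k$, except with probability $\eta/2$. Substitute this in (9). ∎

## S5. Proof of Theorem 4

For $\alpha_k\equiv K^{-\delta}$ with $\delta>1/2$, we have $S\to0$. The upper bound follows from Theorem 2, (S11) and Markov's inequality, by stopping the protocol if it exceeds its budget.

**Setup for both lower bounds.** Symbols from the algorithm are now reused with new meanings. Put
$$\alpha=K^{-\delta},\qquad T=\alpha K,\qquad \nu=\alpha\sqrt K,\qquad w(0)=0 .$$
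Our objectives have the form $f=F_0+F_{\mathbf x}+F_{\mathbf y}$. Both players know $F_0$, Alice knows $F_{\mathbf x}$, and Bob knows $F_{\mathbf y}$. Each part will have first and second derivatives bounded by absolute constants.

Set $f_1=F_0+nF_{\mathbf x}$, $f_2=F_0+nF_{\mathbf y}$, and $f_i=F_0$ otherwise. Alice simulates agent 1 and Bob simulates the others. Agent $i$ has the $2^d$ sample losses $f_i(w)+\zeta^\top w$, for $\zeta\in\{\pm1\}^d$. Then $\Sigma=I$, and each coordinate of the averaged noise $\bar\zeta_k$ lies in $[-1,1]\cap\frac1n\mathbb Z$.

Fix a smooth even function $\Gamma$ that equals $u^2$ on $[0,1]$, is nondecreasing on $[0,2]$, and is constant on $[2,\infty)$.

**The instance.** Two coordinates slide down equal slopes. The first crosses ripples that encode the inputs, and a ridge then amplifies its delay.

Let $\mathbf x,\mathbf y$ be as in Lemma S4(a). For a small constant $c_0<1/8$, put
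$$N=\lfloor c_0K^{(4-3\delta)/5}\rfloor,\qquad v=T^{-1/2},\qquad h=T/(8N).$$
Both $h$ and $\nu$ tend to zero polynomially in $K$, and
$$\nu^2=(1+o(1))(8c_0h)^5.\tag{S12}$$
Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$, and let
$$b(U)=1+h\sum_{j=0}^{N-1}(x_j+y_j)\psi(U-j).$$
Write $c=w_1+w_2$ and $u=w_1-w_2+H$, with $H$ to be chosen below. Define
$$f(w)=-v\,\omega(c)-v\int_0^{w_1}\Big(b\Big(\frac s{hv}\Big)-1\Big)ds-\chi(c-\sqrt T)\,\Gamma(u).$$
Here $\omega$ and $\chi$ are smooth and nondecreasing, with uniformly bounded first and second derivatives. The function $\omega$ is the identity up to $2\sqrt T$ and is constant after $2\sqrt T+1$. The function $\chi$ is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The gap $f(0)-\inf f$ is bounded by an absolute constant.

**Step 1: a clock for the first coordinate.** For now, omit the last term of $f$ and replace $\omega$ by the identity. Then $U_k=w_1(k)/(hv)$ satisfies
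$$U_{k+1}=U_k+\mu b(U_k)+\tau Z_k,\qquad \mu=\alpha/h,\quad \tau=\mu/v,$$
where the $Z_k$ are i.i.d., centered and bounded by $1$. Put $\varepsilon=\tau^2/\mu=\nu^2/h$. For large $K$ we have $\varepsilon\le h^4$ and $\mu\le\tau\le1$.

Fix an integer $P\ge2$ with $\sqrt T\varepsilon^P=o(\nu)$. Define the differential operator
$$\mathcal D\varphi=-\frac1{\mu b}\sum_{j=2}^{2P-1}\frac{\mathbb E(\mu b+\tau Z)^j}{j!}\,\varphi^{(j-1)} .$$
Since $\mathbb E(\mu b+\tau Z)^j=\tau^j\,\mathbb E(vb+Z)^j$, its coefficients and their derivatives of each fixed order are $O(\varepsilon)$. Let
$$\varphi=\sum_{j=0}^{P-1}\mathcal D^j(1/b)=1/b+O(\varepsilon),\qquad \Phi(U)=\int_0^U\varphi .$$
Then $\varphi-\mathcal D\varphi=1/b+O(\varepsilon^P)$. Taylor's theorem gives
$$\mathbb E[\Phi(U_{k+1})\mid U_k]-\Phi(U_k)=\mu\,b(U_k)\,(\varphi-\mathcal D\varphi)(U_k)+O(\tau^{2P})=\mu\big(1+O(\varepsilon^P)\big).$$
Consequently, for $k\le K$,
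$$hv\,\Phi(U_k)=k\alpha v+M_k+o(\nu),\tag{S13}$$
where $M_k$ is a martingale whose increments are at most $4\alpha$.

By Kolmogorov's inequality, there is an absolute constant $C_1$ such that, with probability at least $0.9$, both $M_k$ and the accumulated noise in each of the first two coordinates stay within $C_1\nu$ for all $k\le K$. We work on this event.

**Step 2: the delay encodes the inner product.** The operator $\mathcal D$ is local and annihilates constants. The integral of $\varphi-1$ over $[j,j+1]$ therefore depends only on $x_j+y_j$. It is zero if $x_j\ne y_j$. If $x_j=y_j=\pm1$, it equals
$$\gamma_\pm=(4+o(1))\,h^2\!\int\psi^2 .$$
There are $\frac14\big(N+\mathbf x^\top\mathbf y\pm\sum_j(x_j+y_j)\big)$ cells of these two types. Put $\gamma=(\gamma_++\gamma_-)/4$. For $U\ge N$,
$$\Phi(U)=U+\gamma\,\mathbf x^\top\mathbf y+H_0,\qquad H_0=\gamma N+\frac{\gamma_+-\gamma_-}4\sum_j(x_j+y_j).$$
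Before the simulation, the players exchange $\sum_jx_j$ and $\sum_jy_j$ using $O(\log N)$ bits. They set $H=hvH_0$, which is $o(\sqrt T)$.

Let $K_1=\lfloor K/4\rfloor$. By (S13) and $\varphi=1+O(h)$, both coordinates equal $k\alpha v+o(\sqrt T)$ for $k\le K_1$. Thus $c<\sqrt T$ during this period, and the simplified chain is the true chain.

At time $K_1$ we have $w_1=(\frac14+o(1))\sqrt T$. This is beyond the ripples, which end at $\sqrt T/8$. Therefore
$$\big|u(K_1)+hv\gamma\,\mathbf x^\top\mathbf y\big|\le3C_1\nu .$$
The quantity $hv\gamma\sqrt N$ is at least an absolute constant times $h^{5/2}$. By (S12), it exceeds $11C_1\nu$ when $c_0$ is small. Hence $|u(K_1)|\ge8C_1\nu$, and its sign is opposite to that of $\mathbf x^\top\mathbf y$.

**Step 3: amplification.** Beyond the ripples, the drift of $c$ is nonnegative, and it is at least $2\alpha v$ per step while $c\le2\sqrt T$. The drift of $u$ is $2\alpha\chi\Gamma'(u)$, which vanishes for $|u|\ge2$.

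By induction, $c\ge(\frac12-o(1))\sqrt T$ and $|u|=o(\sqrt T)$ for $K_1\le k\le K$. The chain therefore never returns to the ripples, and $\chi=1$ for all $k\ge3K/4$.

Suppose $u(K_1)>0$; the other case is symmetric. Let $\tilde u$ be $u$ minus the noise accumulated since $K_1$. Then $|u-\tilde u|\le4C_1\nu$, so by induction $\tilde u$ is nondecreasing and $u\ge\tilde u/2$.

While $\chi=1$ and $\tilde u\le1/2$, each step multiplies $\tilde u$ by at least $1+2\alpha$. Since $T/\log K\to\infty$, we get $u(K)\ge1/3$.

An error of $0.1$ in $w(K)$ changes $u$ by less than $1/3$. A reproducing protocol thus finds the sign of $\mathbf x^\top\mathbf y$ with probability at least $0.8$. Lemma S4(a) completes the proof. ∎

## S6. Proof of Theorem 5

We keep the setup of Section S5. We first construct a hard instance for noise-free gradient descent, and then hide it below the lattice spacing of the noise.

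**Step 1: the noise-free instance.** Let $N=\lfloor K/12\rfloor$ and $\mathbf x,\mathbf y\in\{0,1\}^N$. Fix three smooth functions with values in $[0,1]$:

- $\beta$ on $\mathbb R^2$ is $1$ on the disc of radius $1/4$ and $0$ outside the disc of radius $1/2$;
- $\chi$ is supported in $[1/4,3]$, is nondecreasing on $[1/4,1/3]$, and equals $1$ on $[1/3,2]$;
- $\vartheta$ is $1$ on $[-1/2,1/2]$ and $0$ outside $(-1,1)$.

Put $B_j(c,u)=\beta(Kc-j,Ku)$. For a small $\kappa\ge0$, define
$$\begin{aligned}\Phi(c,u,s)={}&-\frac cT-\kappa s+2\kappa\,\vartheta(u)\sin s-\chi(c)\Gamma(u)\\&+\frac uK\sum_{j<N}x_j(B_{3j}-B_{3j+2})+\frac{u^2}2\sum_{j<N}y_jB_{3j+1}.\end{aligned}$$
All terms except the first two are extended $2\pi$-periodically from $[-\pi,\pi]^3$. Then $\nabla\Phi$ is periodic, bounded and Lipschitz, with absolute constants. Let $Y_k=(c_k,u_k,s_k)$ be gradient descent on $\Phi$ from $0$ with step-size $\alpha$.

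For $k\le3N$, induction gives $c_k=k/K$ and $|u_k|\le\alpha/K$. Steps $3j$, $3j+1$ and $3j+2$ together act as
$$u\mapsto(1-\alpha y_j)\Big(u-\frac{\alpha x_j}K\Big)+\frac{\alpha x_j}K=(1-\alpha y_j)u+\frac{\alpha^2x_jy_j}K ,$$
and this map preserves $[0,\alpha/K]$.

Afterwards $k/K\le c_k\le2$ for $k\le K$, because the additional force on $c$ is nonnegative and acts only while $c\le1/3$. The force on $s$ is $\kappa(1-2\vartheta(u)\cos s)$. It is nonnegative on $[-3,-2]$, so $s_k\ge-3$.

*Suppose $\mathbf x^\top\mathbf y=0$.* Then $u_k=0$ for $k\ge3N$, and $\vartheta(u_k)=1$ throughout. The force on $s$ is nonpositive on $[0,1]$, so $s_K\le1$.

*Suppose $\mathbf x^\top\mathbf y>0$.* Then $u_{3N}\ge\alpha^2K^{-1}e^{-T/6}$. From then on, the force on $u$ is $\chi(c)\Gamma'(u)$ plus an $O(\kappa)$ term supported on $[1/2,1]$. Thus $u$ never falls below $u_{3N}$.

After time $K/3$, each step multiplies $u$ by at least $1+\alpha$ until it reaches $1$. It then remains in $[1,3]$. Since $(1+\alpha)^{K/3-2}\ge e^{T/4}$ and $T/\log K\to\infty$, this happens by time $2K/3$. Hence $u_K\ge1$ and $s_K\ge\kappa T/4-3$.

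Now take $\kappa=0$, use no sampling noise, and let $f=\Phi$ with the term $-c/T$ flattened beyond $c=3$. The value $u_K$ decides whether $\mathbf x^\top\mathbf y=0$. Lemma S4(b) gives the second claim of the theorem.

**Step 2: hiding the instance below the noise.** Let $\delta<1/2$, so that $\nu\to\infty$. For a large constant $M$, put
$$\kappa=M/\nu,\qquad \rho=\frac\alpha{2\pi n},\qquad f(w)=\rho^2\,\Phi\big((w_1,w_2,w_3)/\rho\big).$$
The rescaling does not change the bound on the Hessian.

Use the sample losses of Section S5. Each coordinate of the noise step $\alpha\bar\zeta_k$ is a multiple of $2\pi\rho$, which is the period of $\nabla f$. By induction, the first three coordinates satisfy exactly
$$w(k)=\rho Y_k-\alpha\sum_{j<k}\bar\zeta_j .$$
With probability at least $0.9$, the last term has norm at most $C_1\nu$ for all $k\le K$, with $C_1$ absolute.

On this event these coordinates stay in a ball of radius $O(M\nu)$. Flatten the two linear terms of $f$ outside that ball. The trajectory is unchanged on the event, and
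$$f(0)-\inf f=O\big(\rho M\nu(\kappa+1/T)+\rho^2\big)=o(1).$$

If $\mathbf x^\top\mathbf y=0$, then $w_3(K)\le C_1\nu+1$. Otherwise,
$$w_3(K)\ge\Big(\frac M{8\pi n}-C_1\Big)\nu-1 .$$
For large $M$, these ranges are separated by a distance that tends to infinity. A reproducing protocol therefore decides whether $\mathbf x^\top\mathbf y=0$ with probability at least $0.8$. By Lemma S4(b), it uses $\Omega(K)$ bits. ∎
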